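# Complex Scalings with Prescribed Row and Column Sums

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Rothblum proved that a strictly positive vector has a $C$-scaling satisfying $Cx=b$ exactly when this system has a strictly positive solution. We ask whether that condition still guarantees a scaling when the data and the multipliers may be nonzero complex numbers. For $m\times n$ matrices with prescribed row and column sums, we show that it does if and only if $\min(m,n)\le 2$ or $m=n=3$. In particular, there is a $4\times4$ matrix with entries $\pm1$ that has no complex scaling with unit line sums, although these sums can be approached arbitrarily closely. Every problem with a nonzero matrix and real targets of common positive total can be embedded in one that satisfies the condition. Finally, it is NP-hard to decide whether a fully indecomposable matrix with entries $0,\pm1$ has a complex scaling with unit line sums.

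## 1. INTRODUCTION

Let $C$ be an $M\times N$ integer matrix, and let $a\in\mathbb C^N$ have nonzero coordinates. A *complex $C$-scaling* of $a$ is a vector $a'$ of the form

$$a'_j=a_j\prod_{k=1}^M u_k^{C_{kj}},\qquad j=1,\dots,N,$$

with nonzero complex multipliers $u_k$. Rothblum (1989) studied the equation $Ca'=b$ for positive $a$ and $u$. By his Theorem 2, it is solvable if and only if

$$Cx=b\quad\text{has a strictly positive solution}. \tag{1}$$

Thus solvability does not depend on $a$ (his Corollary 1), and it can be decided by linear programming. His Theorem 4 treats approximate solutions. We determine how much of this remains, for matrices with prescribed line sums, when $a$ is not positive.

A *problem* is a triple $(A,r,c)$ consisting of a matrix $A\in\mathbb C^{m\times n}$ and *targets* $r\in\mathbb R^m$ and $c\in\mathbb R^n$. A *solution* is a matrix $(x_iA_{ij}y_j)$ with row sums $r$ and column sums $c$, where all $x_i$ and $y_j$ are nonzero complex numbers. This is the case in which $a$ lists the nonzero entries of $A$ and $C$ is the incidence matrix of the bipartite graph that they define. We call $A$ *connected* if this graph is connected.

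We call a problem *admissible* if (1) holds, that is, if some nonnegative matrix with the same zero pattern as $A$ has line sums $r$ and $c$. A square matrix is *fully indecomposable* precisely when it is connected and admissible for unit targets. For nonnegative matrices, admissibility implies solvability; see Sinkhorn (1964), Brualdi, Parter, and Schneider (1966), Sinkhorn and Knopp (1967), and Menon and Schneider (1969).

Once signs are present, real multipliers do not suffice. A scaling of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ with unit line sums has a diagonal entry $t$ satisfying $t^2=-(1-t)^2$. Complex multipliers remove this obstacle. However, we will see that even they cannot give unit line sums to

$$\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}. \tag{2}$$

Approximate solutions do exist. Multiply the rows of (2) by $\varepsilon/2,\varepsilon/2,1,1$, and normalize the column sums to one. The row sums then tend to one as $\varepsilon\to0$.

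Our main results are Theorems 2–4. Theorem 2 lists all sizes in which admissibility implies solvability, and shows that (2) has the least possible order. Theorem 3 shows that admissibility can be achieved by bordering a matrix, without changing the solutions in the original block. Theorem 4 shows that no efficiently checkable condition can replace (1), unless P = NP.

Existence of complex scalings is known for special classes. Idel and Wolf (2015) proved it for unitary matrices and unit targets, as conjectured by De Vos and De Baerdemacker (2014). Pereira and Boneng (2014) treat positive definite matrices. For *generic* targets, solutions are counted by the theory of critical points of products of powers of linear forms, due to Varchenko (1995) and Orlik and Terao (1995). In particular, Clarke, Hoşten, Kushnerchuk, and Oldekop (2023) identify the generic count for a matrix without zeros as a matroid beta invariant. It is well known that special exponents can behave differently; see Cohen, Denham, Falk, and Varchenko (2011). Our question is whether *all* solutions can be lost at targets for which the positive problem is solvable. The preliminary Theorem 1 and Lemma 2 are elementary versions of facts from that theory, and we claim no novelty for them.

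Two other results provide context. Duistermaat and van der Kallen (1998) proved that a complex Laurent polynomial whose Newton polytope contains the origin has a power with nonzero constant term. For that related question, therefore, positivity of the coefficients is dispensable. Khachiyan (1996) proved NP-hardness of scaling a real symmetric matrix by *positive* multipliers, whereas Theorem 4 places no sign restriction on the multipliers. To our knowledge, example (2) and Theorems 2–4 are new.

## 2. APPROXIMATION, EXISTENCE, EMBEDDING, AND HARDNESS FOR COMPLEX SCALING PROBLEMS

We begin with the part of the positive theory that survives.

THEOREM 1 (Approximation). *Let $C$ be an integer matrix with distinct columns, let $a$ have nonzero complex coordinates, and let $b\in\mathbb C^M$. The following are equivalent:*

(a) *the vector $b$ is a limit of vectors $Ca'$, where $a'$ ranges over the complex $C$-scalings of $a$;*

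(b) *the system $Cx=b$ has a complex solution.*

*Proof.* (a) $\Rightarrow$ (b): The column space of $C$ is closed.

(b) $\Rightarrow$ (a): The case $C=0$ is trivial. Otherwise, retain a basis of the rows of $C$, and set the other multipliers equal to one. The columns remain distinct, so we may assume that $C$ has rank $M$. By the Cauchy–Binet formula, the Jacobian determinant of $u\mapsto Ca'$ with respect to $\log u$ is

$$\det\bigl(C\operatorname{diag}(a')C^T\bigr)=\sum_{|J|=M}(\det C_J)^2\prod_{j\in J}a'_j .$$

Choose a real vector $\lambda$ that gives the columns distinct weights $\lambda^TC_j$. There is then a unique column basis of maximum weight, and its monomial in $u$ cannot cancel. Hence the Jacobian is not identically zero, and the image of the map contains a nonempty open set. The image is constructible by Chevalley's theorem, so it is dense in $\mathbb C^M$. ∎

In particular, every admissible problem $(A,r,c)$ has approximate solutions. To study exact ones, we first record a way to change the size of a problem.

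LEMMA 1. *Replace a row with positive target by several copies of it, with positive targets that add up to the old one. The new problem is solvable if and only if the old one is. If the old problem is admissible and connected, so is the new one. The same statements hold for columns.*

*Proof.* A solution, or a nonnegative matrix witnessing admissibility, is carried to the new problem by dividing the row in proportion to the new targets. Connectedness is clearly preserved. Conversely, given a solution of the new problem, let $x_i$ be the sum of the multipliers of the copies of row $i$. Then $x_i(Ay)_i=r_i\ne0$, so $x_i\neq0$, and the column sums are unchanged. ∎

Write $\ell_j(x)=\sum_iA_{ij}x_i$. Suppose that $(x_iA_{ij}y_j)$ has line sums $r$ and $c$, possibly complex, with every $c_j\ne0$. Then $y_j\ell_j(x)=c_j$. Evaluating $v^TAy$ in two ways gives

$$\sum_i r_i\frac{v_i}{x_i}=\sum_j c_j\frac{\ell_j(v)}{\ell_j(x)}\qquad\text{for all }v\in\mathbb C^m. \tag{3}$$

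Conversely, if (3) holds at a point $x$ where no denominator vanishes, then the multipliers $x_i$ and $y_j=c_j/\ell_j(x)$ give a solution.

We regard $x_1,\dots,x_m,\ell_1,\dots,\ell_n$ as an indexed family of linear forms, with respective *weights* $-r_1,\dots,-r_m,c_1,\dots,c_n$.

LEMMA 2. *Suppose that an admissible problem with positive targets has no solution. Then there is an $x^*\ne0$ such that the family $S$ of forms vanishing at $x^*$ is nonempty and has total weight zero. Moreover, if $S$ is partitioned into $S'$ and $S''$ whose spans meet only in $0$, then $S'$ has total weight zero.*

*Proof.* By Theorem 1 there are scalings whose line sums tend to $(r,c)$. We may assume that their row multipliers $x^{(k)}$ have norm one and converge to some $x^*$. If $S$ were empty, passing to the limit in (3) would produce a solution.

Given a partition as in the statement, possibly with $S''$ empty, choose a linear map $\Pi$ of $\mathbb C^m$ such that $h\circ\Pi=h$ for $h\in S'$ and $h\circ\Pi=0$ for $h\in S''$. Apply (3) to the $k$th scaling with $v=\Pi(x^{(k)}-x^*)$. The quotient $h(v)/h(x^{(k)})$ equals $1$ for $h\in S'$, equals $0$ for $h\in S''$, and tends to $0$ for $h\notin S$. In the limit, (3) says that $S'$ has weight zero. ∎

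So failure requires a coincidence between a partial sum of $r$ and a partial sum of $c$. Our matrix examples all come from such coincidences for

$$W=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}.$$

LEMMA 3. *Let $k>0$. In any complex scaling of $W$ whose column sums are all $k$ and whose first row sum is $2k$, the other two row sums are $(0,2k)$ or $(2k,0)$. Each outcome can be attained with any prescribed nonzero multipliers $x_2,x_3$ satisfying $x_2^2\ne x_3^2$.*

*Proof.* Put $z_i=x_i^2$. As in Heron's formula,

$$Q:=\ell_1\ell_2\ell_3\ell_4=z_1^2+z_2^2+z_3^2-2z_1z_2-2z_1z_3-2z_2z_3 .$$

The column sums can be made equal to $k$ exactly when $Q\ne0$, and then $y_j=k/\ell_j(x)$. The sum of row $i$ is therefore

$$\frac{kx_i}{Q}\frac{\partial Q}{\partial x_i}=\frac{4k\,z_i\,(2z_i-z_1-z_2-z_3)}{Q}.$$

For $i=1$ this equals $2k$ if and only if $z_1^2=(z_2-z_3)^2$. If $z_1=z_2-z_3$, the second row sum vanishes. If $z_1=z_3-z_2$, the third vanishes. The three sums add up to $4k$, which proves the first assertion.

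Given $x_2$ and $x_3$ as stated, either equation can be solved with $x_1\ne0$. The corresponding value of $Q$ is $-4z_1z_3$ or $-4z_1z_2$, and is nonzero. ∎

Lemmas 1 and 3 show that (2) has no scaling with unit line sums. We can now determine exactly where Rothblum's condition remains sufficient.

THEOREM 2 (Existence). *For positive integers $m\le n$, the following are equivalent:*

(a) *every admissible problem with a complex $m\times n$ matrix has a solution;*

(b) *every $m\times n$ matrix with entries $\pm1$ has a complex scaling with any prescribed positive integer row and column sums of equal total;*

(c) *$m\le2$ or $m=n=3$.*

*Proof.* (a) $\Rightarrow$ (b): If $T$ is the common total, the matrix $(r_ic_j/T)$ witnesses admissibility.

(b) $\Rightarrow$ (c): If (c) fails, then $m\ge3$ and $n\ge4$. By Lemma 3, the matrix $W$ has no solution for $r=(2n,n,n)$ and $c=(n,n,n,n)$. Use Lemma 1 to split one row into $m-2$ copies and one column into $n-3$ copies, keeping the targets integral.

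(c) $\Rightarrow$ (a): Zero lines have zero targets and may be deleted. Connected components can be treated separately, and transposed if necessary. We may thus assume that $A$ is connected and that all targets are positive. Fix a nonnegative matrix $B$ witnessing admissibility.

*Step 1: At most two rows.* The case of one row is immediate. For two rows, take $x=(1,t)$ and $y_j=c_j/\ell_j(x)$. The second row sum is

$$\rho(t)=\sum_j\frac{c_jA_{2j}t}{A_{1j}+A_{2j}t}.$$

Some column has two nonzero entries, so the existence of $B$ gives

$$\rho(0)=\sum_{A_{1j}=0}c_j<r_2<\sum_{A_{2j}\ne0}c_j=\rho(\infty).$$

Hence the nonconstant rational function $\rho$ takes the value $r_2$ at some $t\ne0,\infty$. A denominator that vanishes at $t_0\ne0$ belongs to a term $c_jt/(t-t_0)$, and such terms cannot cancel. So no $\ell_j(x)$ vanishes at the chosen $t$, and we have a solution.

*Step 2: A normal form for order three.* Suppose that $m=n=3$ and that there is no solution. Take $x^*$ from Lemma 2, and put

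$$I=\{i:x_i^*=0\},\qquad J=\{j:\ell_j(x^*)=0\}.$$

Then $\sum_Ir_i=\sum_Jc_j$, so $I$ and $J$ are both nonempty and proper. By connectedness and the existence of $B$,

$$\sum_{J'}c_j<\sum_I r_i\quad\text{whenever all columns in $J'$ are supported in $I$}. \tag{4}$$

If $|I|=2$, then $x^*$ is a multiple of a coordinate vector, and $J'=J$ contradicts (4). So we may take $I=\{3\}$.

Let $S'$ consist of the forms in $S$ that are multiples of $x_3$. Its weight is negative by (4). Lemma 2 therefore implies that $S\setminus S'$ contains two nonproportional forms, say $\ell_1$ and $\ell_2$. Consequently

$$J=\{1,2\},\qquad r_3=c_1+c_2,\qquad c_3=r_1+r_2 .$$

The forms $\ell_1,\ell_2$ vanish at $x^*$, neither is a multiple of $x_3$, and $x_1^*x_2^*\ne0$. Thus the leading $2\times2$ block of $A$ has rank one and no zero entries. The relation $r_3=c_1+c_2$ says that $B_{33}$ is the sum of the leading block of $B$, so $A_{33}\ne0$. After a preliminary scaling,

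$$A=\begin{pmatrix}1&1&p_1\\1&1&p_2\\s_1&s_2&1\end{pmatrix}.$$

Here $s_1\ne s_2$ because $\ell_1$ and $\ell_2$ are not proportional, and $p_1\ne p_2$ because $3\notin J$.

*Step 3: Reduction to one variable.* Define

$$G(\eta)=\sum_{i=1}^2\frac{r_i\eta}{\eta+p_i},\qquad H(\eta)=\sum_{j=1}^2\frac{c_j}{1+s_j\eta}.$$

Let $E$ be the set of nonzero roots of the four denominators, and put $\nu=|E|$. Then $1\le\nu\le4$.

Suppose that $\eta\notin E\cup\{0\}$ and $G(\eta)=H(\eta)=\mu\ne0$. Take

$$x_i=\frac{r_i}{\eta+p_i},\qquad y_j=\frac{c_j\eta}{\mu(1+s_j\eta)}\quad(i,j=1,2),\qquad x_3=\mu,\qquad y_3=1 .$$

Then $x_1+x_2=\mu/\eta$ and $y_1+y_2=\eta$, so the first two rows and columns have the required sums. The $(3,3)$ entry and the sum of the leading block both equal $\mu$, so the last row and column do too. As there is no solution, every zero of $G-H$ outside $E\cup\{0\}$ must be a common zero of $G$ and $H$.

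The function $G-H$ has a simple pole at each $\xi\in E$. Indeed, up to an additive constant, each term with that pole is a positive multiple of $\eta/(\eta-\xi)$. There are no other poles, and

$$(G-H)(0)=\sum_{p_i=0}r_i-c_1-c_2<0,\qquad (G-H)(\infty)=r_1+r_2-\sum_{s_j=0}c_j>0 .$$

For the first inequality, at most one $p_i$ is zero, and in that case $r_i=B_{i1}+B_{i2}<c_1+c_2$. The second inequality is symmetric. Thus $G-H$ has $\nu$ zeros in $\mathbb C\setminus(E\cup\{0\})$, counted with multiplicity. But $G$ vanishes at no more than one such point. We conclude that there is an $\eta_0\notin E\cup\{0\}$ at which $G=H=0$ and $G-H$ vanishes to order $\nu$.

*Step 4: Such a zero is impossible.* Put

$$\theta_i=\frac{\eta_0}{\eta_0+p_i},\qquad \phi_j=\frac1{1+s_j\eta_0}.$$

These numbers are nonzero and satisfy $r_1\theta_1+r_2\theta_2=c_1\phi_1+c_2\phi_2=0$. Hence

$$\theta_2/\theta_1\ \text{ and }\ \phi_2/\phi_1\ \text{ are negative real numbers}. \tag{5}$$

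Write $e=\theta_1+\theta_2$, $d=\theta_1\theta_2$, $e'=\phi_1+\phi_2$, and $d'=\phi_1\phi_2$. Substituting $\eta=\eta_0(1-w)$ gives

$$G=\sum_i\frac{r_i\theta_i(1-w)}{1-\theta_iw}=\frac{-c_3d\,w(1-w)}{1-ew+dw^2},$$

$$H=\sum_j\frac{c_j\phi_j}{1-(1-\phi_j)w}=\frac{r_3d'\,w}{(1-w)^2+e'w(1-w)+d'w^2}.$$

In particular, $\nu$ is the number of distinct values other than $0$ and $1$ in the list

$$\theta_1,\quad\theta_2,\quad1-\phi_1,\quad1-\phi_2 . \tag{6}$$

After clearing denominators, we find that the polynomial

$$c_3d\,(1-w)\bigl[(1-w)^2+e'w(1-w)+d'w^2\bigr]+r_3d'\,(1-ew+dw^2)$$

vanishes to order $\nu-1$ at $w=0$. Its first three coefficients give, successively,

$$\nu\ge2\Rightarrow c_3d+r_3d'=0,\qquad \nu\ge3\Rightarrow e+e'=3,\qquad \nu=4\Rightarrow e-e'=d-d'. \tag{7}$$

If $\nu=1$, then some $\theta_i$ and some $\phi_j$ equal $1$. By (5), the list (6) then contains a negative number and a number greater than $1$, a contradiction. So $\nu\ge2$.

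Put $\omega=\theta_1/|\theta_1|$. By (5), both $\theta_i$ lie on the real line $L=\omega\mathbb R$, and $d$ is a negative multiple of $\omega^2$. By (7), $d'$ is a positive multiple of $\omega^2$. Using (5) again, both $\phi_j$ lie on the perpendicular line $L^\perp$ through the origin. Write $1=\alpha+\beta$ with $\alpha\in L$ and $\beta\in L^\perp$. Then $\alpha-\beta$ is the reflection of $1$ in $L$, namely $\omega^2$.

Only three kinds of coincidence can make $\nu$ smaller than four:

- $\theta_i=1-\phi_j$, which forces $\theta_i=\alpha\ne0$ and $\phi_j=\beta\ne0$;
- $\theta_i=1$, which forces $\theta_i=\alpha$ and $\beta=0$;
- $\phi_j=1$, which forces $\phi_j=\beta$ and $\alpha=0$.

These are mutually exclusive, and each can occur for only one choice of indices. Hence $\nu\ge3$, and (7) gives $e=3\alpha$ and $e'=3\beta$.

If one $\theta_i$ were $\alpha$, the other would be $2\alpha$, contrary to (5). Likewise no $\phi_j$ equals $\beta$. So no coincidence occurs, $\nu=4$, and (7) gives $d-d'=3(\alpha-\beta)=3\omega^2$. But $d-d'$ is a negative multiple of $\omega^2$. This contradiction completes the proof. ∎

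For unit targets we obtain the exact range of the Sinkhorn–Knopp existence theorem over $\mathbb C$.

COROLLARY 1. *Every fully indecomposable complex matrix of order $n$ has a complex scaling with unit line sums if and only if $n\le3$. There are counterexamples with entries $0,\pm1$ for every $n\ge4$, and with entries $\pm1$ for every even $n\ge4$.*

*Proof.* Theorem 2 covers $n\le3$, and (2) covers $n=4$. For larger $n$, Lemma 1 shows that it suffices to give a connected, admissible, unsolvable problem with positive integer targets of total $n$.

For $n\ge5$, append the column $(0,1,0)^T$ to $W$, and take $r=(2,n-3,1)$ and $c=(1,1,1,1,n-4)$. This problem is connected and admissible. It has no solution, since by Lemma 3 the third row sum would be $0$ or $2$.

For $n=2k\ge6$, use $W$ itself with $r=(k,2,k-2)$ and $c=(1,k-1,1,k-1)$. Suppose there is a solution, normalized so that $x_1=1$. With $\sigma=x_2+x_3$ and $\tau=x_3-x_2$, the four column forms take the nonzero values $1+\sigma$, $1-\tau$, $1+\tau$, $1-\sigma$. In (3) choose

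$$v_1=0,\qquad v_2+v_3=1-\sigma^2,\qquad v_3-v_2=1-\tau^2 .$$

We obtain

$$-2(\sigma+\tau)+(k-2)\frac{2-\sigma^2-\tau^2}{\sigma+\tau}=-2(k-2)-k(\sigma+\tau).$$

This simplifies to $(k-2)(1+\sigma)(1+\tau)=0$, a contradiction. ∎

Lemma 3 can also be used inside a larger matrix. To attach a *switch of weight $k$* to two distinct rows, add one row with target $2k$ and four columns with target $k$. In the new columns, place the first row of $W$ in the new row, and the other two rows of $W$ in the two given rows. All remaining new entries are zero. A switch has two properties.

**(S1)** In a complex solution, it contributes $2k$ to the sum of one given row and $0$ to the other. Either choice is available whenever the multipliers of these two rows have different squares.

**(S2)** In a nonnegative matrix witnessing admissibility, it can contribute $t$ and $2k-t$, for any $0<t<2k$. To see this, give each new column the entries $k/2$, $t/4$, and $(2k-t)/4$.

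The difference between these properties lets us satisfy (1) without creating any new solutions.

THEOREM 3 (Embedding). *Let $A$ be a nonzero complex matrix, and let $r,c$ be real vectors with $\sum r_i=\sum c_j>0$. Then $A$ can be bordered by entries $0,\pm1$ to form a connected admissible problem $(\hat A,\hat r,\hat c)$ with the following property: the leading $m\times n$ blocks of its solutions are exactly the solutions of $(A,r,c)$.*

*Proof.* Choose a nonnegative matrix $B$ with the zero pattern of $A$ and with total $\sum r_i$. The numbers $\Delta_i=r_i-\sum_jB_{ij}$ add up to zero. So, for large $K$, there are $t_i\in(0,2K)$ with $t_i-t_{i-1}=\Delta_i$, where indices are taken modulo $m$.

Give row $i$ the target $r_i+4K$. For each $i$, add an initially zero row $i'$ with target $2K$. Attach a switch of weight $K$ to rows $i$ and $i'$, and a switch of weight $2K$ to rows $i'$ and $i+1$. Then carry out the transposed construction on the original columns, using the same $B$. The resulting matrix is connected, because $A\ne0$.

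By (S2), the first switch can contribute $t_i$ to row $i$ and $2K-t_i$ to row $i'$. The second can contribute $t_i$ to row $i'$ and $4K-t_i$ to row $i+1$. With $B$ in the leading block, row $i'$ sums to $2K$, and row $i$ sums to

$$\sum_jB_{ij}+t_i+4K-t_{i-1}=r_i+4K.$$

The columns are treated in the same way, so the new problem is admissible.

In a complex solution, (S1) shows that row $i'$ reaches its target only by receiving $2K$ from the first switch and nothing from the second. Each original row then receives exactly $4K$ from the switches, so the leading block has row sums $r$. Similarly it has column sums $c$.

Conversely, start with a solution of $(A,r,c)$. Give row $i'$ a nonzero multiplier whose square differs from $x_i^2$ and $x_{i+1}^2$, and do the same for the columns. Then (S1) supplies the remaining multipliers. ∎

In Theorem 3 the state of every switch is forced. Leaving the switches a choice gives our last result.

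THEOREM 4 (Hardness). *It is NP-hard to decide whether a fully indecomposable matrix with entries $0,\pm1$ has a complex scaling with all row and column sums equal to one.*

*Proof.* The following problem is NP-complete (Gonzalez 1985). We are given $3q$ elements and $3q$ triples, with each element lying in exactly three triples, and we must decide whether some of the triples partition the elements.

Create a row with target $2$ for each element, a row with target $6$ for each triple, and one further row, the *hub*, with target $12q$. Join each triple to each of its elements by a switch of weight $1$. Join each triple to the hub by a switch of weight $3$. The resulting matrix is connected.

To verify admissibility, use (S2). Let each switch of weight $1$ contribute $2/3$ to its element and $4/3$ to its triple. Let each switch of weight $3$ contribute $2$ to its triple and $4$ to the hub. All targets are then met.

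Now consider a complex solution. By (S1), a triple reaches the sum $6$ in one of two ways. Either it receives the contributions of its three element switches and nothing from its hub switch, or it receives only the contribution of its hub switch. In the second case call it *selected*. An element receives $2$ from the switch of each selected triple containing it, and nothing from its other switches. Its target is $2$, so the selected triples partition the elements.

Conversely, a partition prescribes the state of every switch in this way. The $2q$ unselected triples give the hub its target $12q$. Assign distinct positive integer multipliers to the element rows, the triple rows, and the hub. By (S1), these extend to a solution.

Finally, use Lemma 1 to split every line into copies with target one. This produces, in polynomial time, a fully indecomposable matrix of order $72q$. It has the required scaling exactly when the partition exists. ∎

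By Theorem 1, every matrix in this reduction has arbitrarily accurate approximate scalings. Theorem 4 also rules out an efficient analogue of the theorem of the alternative in Rothblum's Theorem 2(c): if every unsolvable instance had a short certificate checkable in polynomial time, then NP would equal coNP.

We close with the other two examples considered by Rothblum. Our counterexamples extend to multidimensional arrays with positive margins, by making the array constant in the additional indices. Summing a solution over those indices would solve the matrix problem.

Condition (1) is also insufficient when $b=0$. Take

$$C=\begin{pmatrix}0&2&0&-2&1&-1\\1&-1&-1&-1&0&0\end{pmatrix},\qquad a=(1,1,-2,1,2,2).$$

The vector $(3,1,1,1,1,1)$ lies in the kernel of $C$. The second equation of $Ca'=0$ gives $u_2=\pm(u_1-u_1^{-1})$. The left side of the first equation then equals $4u_1$ or $-4u_1^{-1}$, so there is no solution.

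This $C$ does not come from a diagonal similarity. We have not settled whether every irreducible complex matrix has a complex $(D,D^{-1})$-scaling with equal row and column sums. For unit targets, we also leave open whether a counterexample can be nonsingular and fully indecomposable, or can have odd order and no zero entries.
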